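# How Far Can Subset-Level Mirror Descent Go? Near-Tight Regret Bounds for Channel Access with Prescheduled Separable Regularizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station that assigns $M$ of $K$ channels can learn by mirror descent over all $S=\binom KM$ channel subsets. Ye and Wang proposed such a method, with regret bounds that grow with $S$. We determine how much of this growth can be removed when $2\le M\le K/2$. We allow every separable regularizer that treats the subsets alike and follows a schedule fixed in advance. With importance-weighted estimators, including the reduced-variance one, the best worst-case coefficient of $\log T/\Delta$ in the stochastic regime is $\Theta(\sqrt{KS/M})$, whereas $O(K)$ is attainable outside this class. With the plain importance-weighted estimator, we also determine the trade-off between the two regimes up to powers of $\log S$. If the regret is at most $\alpha\sqrt T$ and, in the stochastic regime, at most $C\log(eT)/\Delta$ at every horizon, the best $C$ is $\max\{\sqrt{KS},KS/\alpha^2\}$, for every $\alpha$ above a constant multiple of $\sqrt{MK}\log S$. Finally, a non-separable power of the Tsallis entropy reduces the dependence on $S$ to polylogarithmic in both regimes.**

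***Index Terms*—Cognitive radio, combinatorial semi-bandit, lower bound, online mirror descent, Tsallis entropy.**

## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) chooses the licensed channels that its secondary users (SUs) sense in each slot. The CBS rarely knows whether channel occupancy is random or shaped by an attacker. It therefore needs a single policy with logarithmic regret in the first case and square-root regret in the second.

Ye and Wang [1] approach this task by online mirror descent (OMD) with Tsallis entropy. Their design estimates the losses of individual channels but regularizes a distribution over all $S$ channel subsets. The leading constants they state grow like $\sqrt S$ in the adversarial regime and like $S/M$ in the stochastic regime. In their stochastic multiuser simulations, the method falls behind its competitors as $K$ grows. This raises the question of whether another learning rate, entropy or combination of entropies would make the design order optimal in $K$ and $M$.

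We show that no separable choice fixed in advance does, and we quantify what the best choices achieve. The obstacle is that one sampling rule must serve two kinds of environment. When all $S$ subsets are nearly optimal, a trailing subset must receive very little probability. When only about $K$ subsets are nearly optimal, such small probabilities make the loss estimates too noisy.

Our contributions, for $2\le M\le K/2$, are the following.

- For prescheduled separable regularizers that treat all subsets alike, with the estimators of Section III-C, the optimal stochastic constant is $\Theta(\sqrt{KS/M})$. This is exponential in $M$, and it already exceeds the order $K$ when $M=2$. The lower bound assumes no adversarial guarantee and no regularity of the schedule.
- For the plain importance-weighted estimator, we determine up to powers of $\log S$ which pairs of adversarial and stochastic bounds can hold at every horizon. Roughly, one can take the square root of both constants of [1]. Alternatively, one can remove $S$ from the adversarial constant, but then the full factor $S$ stays in the stochastic one.
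- We give a prescheduled non-separable regularizer on the same subsets whose two constants are polynomial in $K$.

Section II reviews related work, and Section III defines the model and the policy class. Section IV presents the constructions. Section V contains the theorems and proofs, and Section VI concludes.

## II. Related Work

For one user, Zimmert and Seldin [2] showed that the Tsallis entropy of power $1/2$ is order optimal in both regimes. For $M\le K/2$ users, Zimmert, Luo and Wei [3, Theorem 3] regularize the channel marginals and obtain regret $O(\sqrt{MKT})$ and $O(K(\log T+\log^2K)/\Delta)$. Our lower bounds therefore concern a design principle and not the problem itself. They separate subset-level from channel-level regularization by an exponential factor.

The closest lower bounds concern exponential weights over combinatorial actions under full information. Audibert, Bubeck and Lugosi [4] proved that this method can lose a factor polynomial in the dimension. Fan et al. [5] proved that it can lose a factor $\sqrt{\log K}$ on fixed-size subsets. Both results treat one regularizer and adversarial losses. Johnson et al. [6] showed that fixed separable regularizers cannot be optimal in all dimensions for online learning on $\ell_p$-balls. The fluctuations of the Tsallis estimates for one user are studied in [7], [8]. We know of no earlier lower bound covering all separable subset-level regularizers under semi-bandit feedback.

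Our upper bounds use the self-bounding argument of [2], [9]. Hybrid regularizers go back to [10], and a sum of Shannon and Tsallis entropies appears in [11]. Ito, Tsuchiya and Honda [12] obtain logarithmic dependence on the number of actions in several bandit problems, using a Tsallis power near one and a learning rate that reacts to the entropy. Our non-separable regularizer builds their idea into a fixed function. Its role here is to show that the separability assumption is needed.

## III. System Model and Problem Formulation

### A. System Model

There are $K$ channels and $M$ SUs, with $2\le M\le K/2$. An action is a set of $M$ channels. For a vector $v$ indexed by channels, write $v_A=\sum_{k\in A}v_k$.

The loss $l_{t,k}\in\{0,1\}$ equals one if channel $k$ is busy or attacked in slot $t$. The CBS draws an action $a_t\sim p_t$ and observes the losses of its channels. Channel $k$ is sensed with probability $q_{t,k}=\sum_{A\ni k}p_{t,A}$. The regret is
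$$R(T)=\max_a\ \mathbb E\sum_{t=1}^T(l_{t,a_t}-l_{t,a}).$$

We write $\mathbb E_t$ for expectation given the history before slot $t$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Put
$$\Gamma=\sqrt{KS/M},\qquad V=\sqrt{MK}\,\log S .$$
Since $S\ge\max\{2^M,K^2/4,MK/2\}$, we have
$$M\le\log_2S,\qquad \Gamma\ge K/2,\qquad V^2=O(\Gamma).\tag{1}$$
For the last relation, note that $V^2/\Gamma=M^{3/2}\sqrt{K/S}\,\log^2S=O(S^{-1/4}\log^{7/2}S)$.

### B. Environment Regimes

*1) Stochastic regime:* Channel $k$ is idle with probability $\mu_k$, independently across channels and slots. The gap $\Delta=\Delta(\mu)$ between the $M$-th and $(M+1)$-th largest idle probabilities is positive. The best action is $a^\star$.

*2) Periodically stochastic regime:* The idle probabilities may vary with time. Each channel of a fixed action $a^\star$ always exceeds each other channel by at least $\Delta$.

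*3) Adversarial regime:* The losses are arbitrary and do not depend on the actions of the CBS.

In the first two regimes, let $d_A=|A\setminus a^\star|$ and
$$\epsilon_t=\sum_Ap_{t,A}d_A=\sum_{k\notin a^\star}q_{t,k}\ \ge\ 1-p_{t,a^\star}.$$
The expected regret of slot $t$ is at least $\Delta\,\mathbb E\epsilon_t$.

### C. Problem Formulation

We consider the unbiased estimators
$$\hat l_{t,k}=b_{t,k}+\frac{\mathbb 1(k\in a_t)(l_{t,k}-b_{t,k})}{q_{t,k}},\qquad 0\le b_{t,k}\le\min\{1,Bt\,q_{t,k}\},\tag{2}$$
where $q_{t,k}>0$ is required. The baseline $b_{t,k}$ may depend on the past, and $B\ge0$ is any constant. The case $B=0$ is the importance-weighted (IW) estimator. The reduced-variance (RV) estimator of [1] satisfies (2) with $B=1/32$. The *score* of channel $k$ is $\hat L_{t,k}=\sum_{s<t}\hat l_{s,k}$.

*Definition:* A *scheduled separable policy* (SSP) uses an estimator (2) and plays
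$$p_{t,A}=f_t(\hat L_{t,A}-x_t).\tag{3}$$
Each $f_t:\mathbb R\to[0,\infty]$ is nonincreasing. It may depend on $t$, $K$ and $M$, but not on the observations. The normalizer $x_t\in\mathbb R$ is determined by the past.

Suppose $p_t$ is an interior minimizer of $\sum_A[p_A\hat L_{t,A}+\psi_t(p_A)]$ over the simplex, where the $\psi_t$ are differentiable, strictly convex and fixed in advance. Then the Lagrange condition gives (3). The form (3) is also preserved by mixing in uniform exploration at a scheduled rate. Algorithm 2 of [1] is the SSP with $f_t(u)=t/(4u^2)$ for $u>0$ and $f_t(u)=\infty$ otherwise.

The *stochastic constant* of a policy $\nu$ is
$$C(\nu)=\sup_\mu\ \Delta(\mu)\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T},$$
where the supremum is over stochastic instances.

## IV. Proposed Algorithms

Both constructions use the IW estimator and play
$$p_t=\arg\min_{p}\ \Big\{\sum_Ap_A\hat L_{t,A}+\sqrt t\,\Psi(p)\Big\}\tag{4}$$
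over the simplex of actions. Neither needs the horizon or the gap.

The first regularizer has a parameter $\alpha>0$:
$$\Psi_\alpha(p)=3\sqrt{MK}\sum_Ap_A\log p_A-\frac{2\alpha}{\sqrt S}\Big(\sum_A\sqrt{p_A}-1\Big).\tag{5}$$
It defines an SSP. A smaller $\alpha$ reduces the exploration of trailing subsets, at the price of noisier scores.

For the second regularizer, let $\Lambda=1+\log S$ and $\gamma=1-1/\Lambda\in(1/2,1)$. Define
$$H(p)=\sum_Ap_A^\gamma-1,\qquad G(p)=H(p)^{1/(2\gamma)},\qquad \Psi_\circ=-60\sqrt{MK}\,\Lambda\,G.\tag{6}$$
The outer power makes $\Psi_\circ$ non-separable.

Both regularizers are convex and nonpositive, and both vanish at the vertices. Both have slope $-\infty$ from any boundary point toward the uniform distribution, so $p_t$ is interior.

## V. Regret Analysis

We first recall the usual split into *stability* and *penalty* terms [2]. With $D_\Psi$ denoting the Bregman divergence, put
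$$\mathrm{stab}_t=\max_p\Big\{\sum_A\hat l_{t,A}(p_{t,A}-p_A)-\sqrt t\,D_\Psi(p,p_t)\Big\},\qquad \mathrm{pen}_t=-\frac{\Psi(p_t)}{\sqrt t}.$$
Let $\Phi_t(L)$ be the minimum value in (4) with scores $L$. Then
$$\Phi_t(\hat L_{t+1})-\Phi_t(\hat L_t)=\sum_Ap_{t,A}\hat l_{t,A}-\mathrm{stab}_t,\qquad \Phi_{t-1}(\hat L_t)-\Phi_t(\hat L_t)\le\mathrm{pen}_t.$$
Also $\Phi_0(0)=0$ and $\Phi_T(\hat L_{T+1})\le\hat L_{T+1,a}$ for every action $a$. Telescoping and unbiasedness give
$$R(T)\le\sum_{t=1}^T\mathbb E[\mathrm{stab}_t+\mathrm{pen}_t].\tag{7}$$

We use two further facts.

*Local stability.* Suppose $D_\Psi(p,p_t)\ge\sum_AD_\psi(p_A,p_{t,A})$, where $\psi''$ is positive and nonincreasing on $(0,\infty)$. Let $y_A=\hat l_{t,A}-m$ for a scalar $m$, and suppose $-y_A\le p_{t,A}\psi''(2p_{t,A})$ for all $A$. Then
$$\mathrm{stab}_t\le\frac1{2\sqrt t}\sum_A\frac{y_A^2}{\psi''(2p_{t,A})}.\tag{8}$$
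Indeed, subtracting $m$ does not change $\mathrm{stab}_t$. For a coordinate with $p=p_{t,A}$, the concave function $v\mapsto y_A(p-v)-\sqrt tD_\psi(v,p)$ has nonpositive derivative at $2p$. Its maximum therefore lies in $[0,2p]$, where $D_\psi(v,p)\ge\psi''(2p)(v-p)^2/2$.

*Self-bounding.* In the stochastic or periodically stochastic regime, suppose $\mathbb E_t\mathrm{stab}_t+\mathrm{pen}_t\le\theta\sqrt{\epsilon_t/t}$ for all $t$. Then (7) and the Cauchy–Schwarz inequality give $R(T)\le\theta\sqrt{R(T)\log(eT)/\Delta}$. Hence
$$R(T)\le\theta^2\log(eT)/\Delta.\tag{9}$$

### A. Achievable Regret

**Theorem 1:** *Let $0<\alpha\le\sqrt{M\Gamma}$. For every $T$, the SSP (4) with $\Psi_\alpha$ satisfies $R(T)=O((\alpha+V)\sqrt T)$ in the adversarial regime, and*
$$R(T)=O\Big(\frac{KS}{\alpha^2}\cdot\frac{\log(eT)}{\Delta}\Big)$$
*in the stochastic and periodically stochastic regimes. In particular, $\alpha=\sqrt{M\Gamma}$ gives $C(\nu)=O(\Gamma)$.*

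*Proof:* We drop the index $t$ from $p$, $q$, $\hat l$ and $\epsilon$. Here
$$\psi''(v)=\frac{3\sqrt{MK}}v+\frac{\alpha}{2\sqrt S}\,v^{-3/2},$$
so $v\psi''(2v)\ge2M$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t\sum_Ap_A\hat l_A^2\le M\sum_kq_k\,\mathbb E_t\hat l_k^2\le MK.\tag{10}$$
Thus (8) with $m=0$ gives $\mathbb E_t\mathrm{stab}_t\le V/\sqrt t$. Also $\mathrm{pen}_t\le(3V+2\alpha)/\sqrt t$. Now (7) gives the adversarial bound.

For the other regimes, we start with the penalty. With $\epsilon'=1-p_{a^\star}\le\epsilon$, the Shannon entropy of $p$ is at most $\epsilon'\log(eS/\epsilon')\le(\log S+2)\sqrt\epsilon$. Vandermonde's identity gives
$$\sum_{A\ne a^\star}\frac1{d_A}\le\sum_{d=0}^M\frac2{d+1}\binom Md\binom{K-M}d=\frac2{M+1}\binom{K+1}M\le\frac{4S}M.$$
Hence $\sum_{A\ne a^\star}\sqrt{p_A}\le2\sqrt{\epsilon S/M}$, and $\mathrm{pen}_t=O(V+\alpha/\sqrt M)\sqrt{\epsilon/t}$.

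If $\epsilon\ge1/2$, the stability bound above is at most $V\sqrt{2\epsilon/t}$. Suppose $\epsilon<1/2$. Then $q_k>1/2$ on $a^\star$ and $q_k<1/2$ elsewhere. We apply (8) with $m=\hat l_{a^\star}\le2M$, for which
$$\mathbb E_ty_A^2\le d_A\sum_{k\in A\setminus a^\star}\frac1{q_k}+4d_A^2\le3d_A\sum_{k\in A\setminus a^\star}\frac1{q_k}.$$

The action $a^\star$ has the largest probability, so its channels have the $M$ smallest scores. Pair the channels of $A\setminus a^\star$ with those of $a^\star\setminus A$, and fix $k\in A\setminus a^\star$. Undoing any subset of the other $d_A-1$ swaps gives an action that contains $k$ and has probability at least $p_A$. Therefore $q_k\ge2^{d_A-1}p_A$. Since $d\,2^{-(d-1)/2}\le3/2$ for all integers $d\ge1$,
$$\sum_Ap_A^{3/2}\,\mathbb E_ty_A^2\le\frac92\sum_{k\notin a^\star}\sum_{A\ni k}\frac{p_A}{\sqrt{q_k}}\le\frac92\sqrt{K\epsilon}.$$
So (8) gives $\mathbb E_t\mathrm{stab}_t\le13(\sqrt{KS}/\alpha)\sqrt{\epsilon/t}$.

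Consequently (9) holds with $\theta^2=O(V^2+\alpha^2/M+KS/\alpha^2)$. The last term dominates, by (1) and $\alpha^2/M\le\Gamma\le KS/\alpha^2$. ∎

### B. Lower Bounds

**Theorem 2:** *Every SSP $\nu$ satisfies $C(\nu)\ge10^{-10}\sqrt{KS/M}$.*

**Theorem 3:** *There is an absolute constant $c>0$ with the following property. Suppose an SSP with the IW estimator satisfies*
$$R_\mu(T)\le\min\Big\{\alpha\sqrt T,\ \frac{C\log(eT)}{\Delta(\mu)}\Big\}$$
*for all stochastic instances $\mu$ and all $T\ge1$, where $\alpha\ge\sqrt K$. Then*
$$\alpha^2C\ \ge\ c\,\frac{KS}{M\log^4S}.$$

Theorems 1 and 2 show that the optimal stochastic constant of an SSP is $\Theta(\sqrt{KS/M})$. An adversarial guarantee also holds on stochastic instances, so Theorem 3 applies to it. Hence, for $\alpha$ above a constant multiple of $V$, the best all-horizon constant of an IW-based SSP with adversarial regret $\alpha\sqrt T$ is
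$$C=\max\{\sqrt{KS},\ KS/\alpha^2\}\quad\text{up to powers of }\log S.$$
We have not optimized the numerical constants.

Both proofs compare two kinds of stochastic instance.

- The *flat instance* with gap $\delta$ has idle probability $1$ on $a^\star$ and $1-\delta$ elsewhere.
- The *tiered instance* with gap $\Delta$ has a set $I$ of $M-1$ channels with idle probability $1$, one channel with idle probability $1/2+\Delta$, and $K-M$ *poor* channels with idle probability $1/2$.

Fix an SSP. Let $\mathcal E_t=\{p_{t,a^\star}>1/2\}$, and define
$$u_t=\sup\{u:f_t(u)>1/2\},\qquad F_t(z)=f_t(u_t+z).$$
The number $u_t$ is finite whenever $\mathcal E_t$ has positive probability in some instance. We use $F_t$ only in such slots. It is nonincreasing and does not depend on the instance.

On $\mathcal E_t$, the action $a^\star$ has the smallest score, and $\hat L_{t,a^\star}-x_t\le u_t\le\hat L_{t,A'}-x_t$ for every $A'\ne a^\star$. This eliminates the normalizer:
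$$F_t(\hat L_{t,A}-\hat L_{t,a^\star})\ \le\ p_{t,A}\ \le\ F_t(\hat L_{t,A}-\hat L_{t,A'})\qquad\text{on }\mathcal E_t.\tag{11}$$
We also use repeatedly that the expected regret of slot $t$ is at least $\Delta(\mu)\,\mathbb P(\mathcal E_t^c)/2$.

The first lemma says that low regret prevents the scores from spreading.

**Lemma 1:** *In a stochastic instance, let $U=R_\mu(3T)/\Delta(\mu)$ and*
$$\mathrm{err}(T)=16U+9(1+\sqrt B)\sqrt{UT}\,\mathbb 1(B>0).$$
*For $i\in a^\star$, $k\notin a^\star$ and $t\le2T+1$,*
$$\mathbb E|\hat L_{t,k}-\hat L_{t,i}|\le8(\mu_i-\mu_k)T+\mathrm{err}(T).$$

*Proof:* Put $Z_t=\hat L_{t,k}-\hat L_{t,i}$ and $\delta=\mu_i-\mu_k$. Some slot $s\in(2T,3T]$ has $\mathbb P(\mathcal E_s^c)\le2U/T$. On $\mathcal E_s$ we have $Z_s\ge0$. With $L$ denoting the true cumulative loss, the negative part of $Z_s$ therefore satisfies
$$Z_s^-\le3T\,\mathbb 1(\mathcal E_s^c)+|\hat L_{s,i}-L_{s,i}|+\hat L_{s,k}^-\,\mathbb 1(\mathcal E_s^c).$$
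The first term has mean at most $6U$. The second has mean at most $2U$, because $\mathbb E_t|\hat l_{t,i}-l_{t,i}|\le2(1-q_{t,i})$.

The third term vanishes if $B=0$. Otherwise, $\hat L_{s,k}^-\le\sum_{t<s}\mathbb 1(k\in a_t)b_{t,k}/q_{t,k}$. Each summand has conditional mean at most $1$ and conditional second moment at most $3BT$. The sum thus has $L^2$ norm at most $3(1+\sqrt B)T$. By the Cauchy–Schwarz inequality, the third term has mean at most $3(1+\sqrt B)\sqrt{2UT}$. In either case, $2\,\mathbb EZ_s^-\le\mathrm{err}(T)$.

The process $Z_t-\delta(t-1)$ is a mean-zero martingale. Hence, for $t\le2T+1\le s$,
$$\mathbb E|Z_t|\le2\delta T+\mathbb E|Z_s-\delta(s-1)|=2\delta T+2\,\mathbb E(\delta(s-1)-Z_s)^+\le8\delta T+\mathrm{err}(T).\qquad∎$$

Flat instances force $F_t$ to be small.

**Lemma 2:** *In the flat instance with gap $\delta$, suppose that $B=0$ or $\mathrm{err}(T)\le\delta T$. Then every slot $t\in(T,2T]$ with $\mathbb P(\mathcal E_t^c)\le1/4$ has expected regret at least $\frac14\delta MS\,F_t(36M\delta T)$.*

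*Proof:* Let $X=\hat L_{t,A}-\hat L_{t,a^\star}$. If $B=0$, then $\hat L_{t,a^\star}=0$, so $X\ge0$ and $\mathbb EX\le2M\delta T$. Otherwise, Lemma 1 applied to $d_A$ pairs of channels gives $\mathbb E|X|\le9M\delta T$.

By Markov's inequality, $\mathcal E_t\cap\{X\le36M\delta T\}$ has probability at least $1/2$. So (11) gives $\mathbb Ep_{t,A}\ge F_t(36M\delta T)/2$. Multiply by $\delta d_A$ and sum over $A$, using $\sum_Ad_A=SM(K-M)/K\ge SM/2$. ∎

The tiered instance forces $F_t$ to be large. We show this by a discrete version of Tanaka's local-time argument, applied to the score difference of two poor channels.

**Lemma 3:** *Let $1<\beta\le3/2$, $0<\kappa\le1$ and $\Delta>0$ satisfy*
$$\Delta\,(73/\kappa)^\beta\le2^{-11}(\beta-1).\tag{12}$$
*Put $\delta_n=2^n\kappa\Delta/(36M)$ for $0\le n\le n_0=\lfloor\log_2(72/\kappa)\rfloor$. Let $r$ and $r_n$ be the expected regrets over $(T,2T]$ in the tiered instance with gap $\Delta$ and the flat instance with gap $\delta_n$. Assume that*

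*(i) $\mathrm{err}(T)\le\Delta T$ in the tiered instance;*

*(ii) each of these flat instances satisfies the hypothesis of Lemma 2;*

*(iii) $\sum_nr_n/\delta_n\le T/64$.*

*Then*
$$\frac{12\,r}{K\Delta}+\sum_{n=0}^{n_0}\frac{24\cdot2^{\beta n}\,r_n}{\delta_nMS}\ >\ \Sigma:=\frac{2^{-14}(\beta-1)}{\kappa\Delta^2}.\tag{13}$$

*Proof:* Suppose that (13) fails. Put $w=\kappa\Delta T$.

*Step 1: Information from the flat instances.* Let $\mathcal T$ be the set of slots in $(T,2T]$ at which $\mathbb P(\mathcal E_t^c)\le1/4$ in all these flat instances. At most $8\sum_nr_n/\delta_n\le T/8$ slots are excluded. Since $36M\delta_nT=2^nw$, Lemma 2 gives
$$\sum_{t\in\mathcal T}F_t(2^nw)\le\frac{4r_n}{\delta_nMS}.\tag{14}$$
From now on we work in the tiered instance.

*Step 2: Two rarely sensed channels.* For a poor channel $k$, put
$$\rho_{t,k}=q_{t,k}-p_{t,I\cup\{k\}},\qquad h_{t,k}=\Delta\,p_{t,I\cup\{k\}}+\rho_{t,k}/4.$$
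An action $A\not\supset I$ misses at least $\max\{1,d_A-1\}$ channels of $I$, so it costs at least $d_A/4$. The conditional regret of slot $t$ is therefore at least $\sum_kh_{t,k}$. Choose two poor channels $j\ne k$ with
$$\mathbb E\sum_{T<t\le2T}(h_{t,j}+h_{t,k})\le\frac{2r}{K-M}\le\frac{4r}K.\tag{15}$$
The difference $D_t=\hat L_{t,k}-\hat L_{t,j}$ is a martingale. Apply Lemma 1 to $j$ and to $k$, with $i$ the channel of idle probability $1/2+\Delta$. By (i),
$$\mathbb E|D_t|\le18\Delta T\qquad(t\le2T+1).\tag{16}$$

*Step 3: The channel with the larger score is seldom sensed.* Let $k_t\in\{j,k\}$ have the larger score, and let $Q_t=q_{t,k_t}$. Define
$$W(z)=(1+|z|/w)^\beta,\qquad \mathcal G_t=\mathcal E_t\cap\{|D_t|\le72\Delta T\}.$$
On $\mathcal G_t$ we have $W(D_t)\le(73/\kappa)^\beta\le3/(4\Delta)$. There are two cases on this event.

- If $|D_t|<w$, then $W(D_t)\le3$.
- Otherwise $2^nw\le|D_t|<2^{n+1}w$ for some $n\le n_0$. Then $W(D_t)\le6\cdot2^{\beta n}$, and the upper bound in (11) gives $p_{t,I\cup\{k_t\}}\le F_t(2^nw)$.

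In both cases,
$$Q_tW(D_t)\,\mathbb 1(\mathcal G_t)\le\frac3\Delta(h_{t,j}+h_{t,k})+6\sum_n2^{\beta n}F_t(2^nw).$$
By (14), (15) and the failure of (13), the expected sum of the left side over $\mathcal T$ is at most $\Sigma$.

Put $Y=4\Sigma/T$. Call a slot $t\in\mathcal T$ *noisy* if $\mathcal G_t$ holds and $Q_tW(D_t)\le Y$. This property is determined before slot $t$. A slot of $\mathcal T$ can fail to be noisy in three ways.

- The event $\mathcal E_t$ fails. By (i), the expected number of such slots is at most $2U\le\Delta T/8\le T/32$.
- We have $|D_t|>72\Delta T$. By (16), the expected number is at most $T/4$.
- The event $\mathcal G_t$ holds but $Q_tW(D_t)>Y$. The expected number is at most $\Sigma/Y=T/4$.

So the expected number of noisy slots is at least $11T/32>T/3$.

*Step 4: Noisy slots spread the scores.* Let $\phi$ be the even convex function with
$$\phi(0)=\phi'(0)=0,\qquad \phi''(z)=\frac{\beta-1}{wW(z)}.$$
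Then $|\phi'|\le1$, so $\phi(z)\le|z|$. The process $\phi(D_t)$ is a submartingale.

Fix a noisy slot. Put $\xi=D_{t+1}-D_t$ and $y=W(D_t)/(2Y)$. By the definition of a noisy slot, $y\le1/(2Q_t)$. By (12), $y\le w$.

If $k_t$ is sensed, flipping its loss changes $\xi$ by $1/Q_t$. That loss is a fair coin, independent of the action and of the other losses. Hence $|\xi|\ge1/(2Q_t)$ with conditional probability at least $Q_t/2$.

The remainder $\phi(D_t+v)-\phi(D_t)-\phi'(D_t)v$ is nonnegative, convex in $v$ and zero at $v=0$. At $v=\pm y$ it is at least $\frac12y^2\phi''(|D_t|+y)$. By convexity, it is at least $\frac12|v|\,y\,\phi''(|D_t|+y)$ whenever $|v|\ge y$. Using $\mathbb E_t\xi=0$ and $W(|D_t|+y)\le3W(D_t)$, we obtain
$$\mathbb E_t\phi(D_{t+1})-\phi(D_t)\ \ge\ \frac y8\,\phi''(|D_t|+y)\ \ge\ \frac{\beta-1}{48Yw}=\frac{2^{14}}{192}\Delta>85\Delta .$$
Summing over slots gives $\mathbb E|D_{2T+1}|\ge\mathbb E\phi(D_{2T+1})>28\Delta T$. This contradicts (16). ∎

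*Proof of Theorem 2:* Assume $C(\nu)<\infty$. Take $\beta=3/2$ and $\kappa=K/(2\Gamma)\le1$, and fix $\Delta$ satisfying (12). Each of the finitely many instances in Lemma 3 has logarithmic regret. So (i)–(iii) hold for all large $T$.

The left side of (13) equals $J(2T)-J(T)$, where $J$ is the same linear combination of cumulative regrets. Summing (13) over dyadic blocks gives $\limsup J(T)/\log T\ge\Sigma$.

On the other hand, $1/(\delta_n^2MS)=5184/(4^nK\Delta^2)$. The definition of $C(\nu)$ therefore gives
$$\limsup_{T\to\infty}\frac{J(T)}{\log T}\le\frac{C(\nu)}{K\Delta^2}\Big(12+24\cdot5184\sum_{n\ge0}2^{-n/2}\Big)\le\frac{5\cdot10^5\,C(\nu)}{K\Delta^2}.$$
Since $\Sigma=2^{-14}\Gamma/(K\Delta^2)$, it follows that $C(\nu)\ge10^{-10}\Gamma$. ∎

*Proof of Theorem 3:* Put $\lambda=\log S>1$, and suppose that $\alpha^2C<cKS/(M\lambda^4)$. We will choose a large absolute constant $c_1\ge73$ and then a small $c$. The constants in $O(\cdot)$ below depend on neither. Set
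$$\kappa=\frac{c_1M\alpha^2\lambda^2}S,\qquad \beta=1+\frac1{2\lambda},\qquad \Delta=\frac{2^{-20}\kappa}\lambda,\qquad T=\Big\lceil\Big(\frac{182\,\alpha}{\delta_0}\Big)^2\Big\rceil,$$
where $\delta_0=\kappa\Delta/(36M)$.

Theorem 2 and (1) give $C=\Omega(K)$. Thus $\kappa=O(c_1c)$, which is at most $1$ for small $c$. Also $\kappa\ge73/S$, so $(73/\kappa)^{\beta-1}\le\sqrt e<2$. This verifies (12) and shows that $2^{(\beta-1)n}\le2$ for $n\le n_0$. Since $M\alpha\le S$ and $1/\kappa\le S$, we have
$$n_0+1=O(\lambda),\qquad \log(3eT)=O(\lambda),\qquad \frac{M\alpha}\kappa\le\Delta\sqrt T=O\Big(\frac{M\alpha}\kappa\Big).$$

We now check the hypotheses of Lemma 3. Condition (ii) holds because $B=0$. Condition (iii) holds because $\sum_nr_n/\delta_n\le2\alpha\sqrt{2T}/\delta_0\le T/64$. For (i), it suffices that $16C\log(3eT)\le\Delta^3T$. Since $\alpha^2\ge K$, the left side is $O(cS/\lambda^3)$. The right side is at least
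$$\frac{\Delta M^2\alpha^2}{\kappa^2}=\frac{2^{-20}MS}{c_1\lambda^3}.$$
So (i) holds for small $c$.

Multiply (13) by $\kappa\Delta^2$, and insert $r\le C\log(2eT)/\Delta$ and $r_n\le\alpha\sqrt{2T}$. This gives
$$\frac{2^{-15}}\lambda<O\Big(\frac{\kappa C\lambda}K\Big)+O\Big(\frac{\lambda\alpha\Delta\sqrt T}S\Big)=\frac{O(c_1c)+O(1/c_1)}\lambda .$$
Choosing $c_1$ large and then $c$ small yields a contradiction. ∎

*Remark:* The factor $S/M$ in [1] is a property of that algorithm and not only of its analysis. There $F_t(z)=t/[4(\sqrt{t/2}+z)^2]$. If $C(\nu)<\infty$, Lemma 2 applies to all but $o(T)$ slots of $(T,2T]$. Every large dyadic block then has regret $\Omega(S/(M\delta))$. Hence $C(\nu)=\Omega(S/M)$.

### C. Beyond Separable Regularizers

**Theorem 4:** *For every $T$, policy (4) with $\Psi_\circ$ satisfies $R(T)=O(\sqrt{MKT}\log S)$ in the adversarial regime, and*
$$R(T)=O\big(MK\log^2S\cdot\log(eT)/\Delta\big)$$
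*in the stochastic and periodically stochastic regimes.*

By the Lagrange condition, this policy is also a separable Tsallis rule whose learning rate depends on $H(p_t)$. Theorems 2 and 3 therefore fail if either separability or advance scheduling is dropped.

*Proof:* Write $p=p_t$, $H=H(p)$ and $G=G(p)$. Note that $(1-\gamma)/\gamma=1/\log S$. For any action $a$, Hölder's inequality gives $H\le S^{1-\gamma}(1-p_a)^\gamma$. Hence
$$G\le\sqrt{e(1-p_a)}.\tag{17}$$

The function $g(h)=h^{1/(2\gamma)}$ is concave and increasing, so $D_{-G}(\cdot,p)\ge g'(H)D_{-H}(\cdot,p)$. Thus the divergence condition for (8) holds with
$$\psi''(v)=30\sqrt{MK}\,H^{1/(2\gamma)-1}v^{\gamma-2}.$$

If $p_A\le1/2$, then $H\ge p_A^\gamma-p_A\ge p_A^\gamma/(2\Lambda)$. Since $(2\Lambda)^{1/\log S}\le4$, this implies $p_A^{1-\gamma}\le4H^{(1-\gamma)/\gamma}$. Consequently,
$$p_A\psi''(2p_A)\ge\frac{5\sqrt{MK}}{2G}\ge2M,$$
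where the last step uses (17) and $K\ge2M$.

If some action $a$ has $p_a>1/2$, take $m=\hat l_{t,a}\le2M$, so that $y_a=0$. Otherwise take $m=0$. In both cases (8) applies, and (10) gives $\mathbb E_t\sum_Ap_Ay_A^2\le MK+4M^2\le3MK$. It follows that
$$\mathbb E_t\mathrm{stab}_t+\mathrm{pen}_t\le(1+60\Lambda)\sqrt{MK/t}\ G=O(VG/\sqrt t).$$
By (17), the adversarial bound follows from (7), and the other bound follows from (9) with $\theta=O(V)$. ∎

## VI. Conclusion

For $2\le M\le K/2$, the best prescheduled separable regularizer over channel subsets has stochastic constant $\Theta(\sqrt{KS/M})$, when all subsets are treated alike and the estimator has the form (2). With the IW estimator and guarantees at every horizon, an adversarial constant polynomial in $K$ raises the stochastic constant to $S$, up to factors polynomial in $K$. A concave power of the Tsallis entropy avoids both limits.

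Two questions remain open. Theorems 1 and 3 leave a gap of order $M\log^4S$ in the trade-off, and we have not proved Theorem 3 for the RV estimator.
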